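\documentclass{article}
\title{Generalized Alpha Investing: A Short Proof of mFDR Control,
and Conditions for Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\maketitle

\begin{abstract}
When hypotheses arrive in a stream, false discovery has to be controlled
without knowledge of the tests to come. Aharoni and Rosset (2014) proved that
their Generalized Alpha Investing procedures achieve this for the measure
mFDR. We prove their theorem in full generality by summing one inequality over
the rejected hypotheses. The rejections are viewed as a random sample of the
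tests, and the only probabilistic step is inverse probability weighting.

We also shorten the proof of their general theorem on expected reward
optimality. Its specialization to uniformly most powerful tests turns out to
need a further hypothesis. We give a counterexample, and show that a monotone
likelihood ratio suffices.
\end{abstract}

\section{Introduction}

A shared database may be queried for years by researchers who each need an
immediate decision. A procedure that limits their false discoveries must
therefore set the level of each test from past results alone. If $R$ hypotheses
are rejected and $V$ of them are true nulls, a convenient substitute for the
False Discovery Rate~\cite{bh} in this setting is
\[
mFDR_\eta=\frac{E(V)}{E(R)+\eta},\qquad \eta>0 .
\]
Alpha Investing~\cite{fs} controls this measure by keeping a budget which pays
for tests and is replenished by rejections. Generalized Alpha
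Investing~\cite{ar} lets the user choose the level, cost and reward of each
test separately, and permits larger rewards when the power is known to be at
most some $\rho_j<1$. The main theorem of Aharoni and Rosset
\cite[Theorem~3.3]{ar} is that all these procedures control $mFDR_\eta$.

Their proof, modeled on~\cite{fs}, builds an auxiliary process and shows in a
separate lemma that it is a sub-martingale, with one chain of conditional
expectations for true nulls and another for false nulls. The same method is
used in the recent multi-layer extension~\cite{wd}. More direct arguments are
known for narrower classes. Ramdas et al.\ \cite[Theorem~2(a)]{rywj} give a very
short one for procedures whose levels sum to at most $\alpha\max(R,1)$, where
$\alpha$ is the target level. Generalized Alpha Investing need not obey such a
bound. The closest argument to ours is that of Chen and Kasiviswanathan
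\cite[Theorem~2]{ck}, who build on~\cite{jm,rywj}. They sum expectations test by
test, again with different estimates for true and false nulls, and treat only
the constraint with $\rho_j=1$.

In this paper we look only at the rejected hypotheses. Let $p_j$ be the actual
conditional probability that the $j$th test rejects. The assumptions of the
theorem imply that a rejection, whether correct or not, never yields more than
the cost of its test divided by $p_j$. The sum of these quotients over the
rejections is the Horvitz--Thompson estimator~\cite{ht} of the total cost, so
on average it does not exceed what was paid. This is the entire proof.

Section~\ref{sec_mfdr} fixes the notation. Section~\ref{sec_gai} proves the main
theorem, compares the proof with earlier ones, and then turns to the optimality
results of~\cite{ar}. The appendix concerns optimality only, and the main
theorem does not depend on it.

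\section{Sequential Testing and mFDR}
\label{sec_mfdr}

\subsection{Notation and Assumptions}

We keep the setting of~\cite{ar}. Null hypotheses $H_j\subset\Theta_j$ are tested
in order, the $j$th at level $\alpha_j$, and $\theta=(\theta_1,\theta_2,\ldots)$
is the true parameter. Let $R_j$ be the indicator that $H_j$ is rejected, and
$V_j$ the indicator that it is both true and rejected. Their sums over $j\leq m$
are $R(m)$ and $V(m)$. The \emph{best power} $\rho_j$ is the supremum, over
$\Theta_j\setminus H_j$, of the power of the $j$th test at level $\alpha_j$.
Finally, we write
\[
p_j=P_\theta(R_j=1\mid R_1,\ldots,R_{j-1}).
\]

\begin{assumption}
\label{ass_main}
For every $\theta$ and $j$, we have $p_j\leq\alpha_j$ if $\theta_j\in H_j$, and
$p_j\leq\rho_j$ if $\theta_j\notin H_j$.
\end{assumption}

This is Assumption~2.2 of~\cite{ar}. The dependence between the tests is
otherwise arbitrary.

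\subsection{Control of mFDR}

Fix $0<\alpha<1$ and $\eta>0$. A procedure \emph{controls $mFDR_\eta$ at level
$\alpha$} if $E_\theta V(m)/(E_\theta R(m)+\eta)\leq\alpha$ for all $\theta$ and
$m$, that is, if
\begin{equation}
E_\theta\big(V(m)-\alpha R(m)\big)\leq\alpha\eta .
\label{equ_goal}
\end{equation}

\section{Generalized Alpha Investing Procedure}
\label{sec_gai}

\subsection{Definition and Main Theorem}

\begin{definition}[\cite{ar}]
\label{def_gai}
In a \emph{Generalized Alpha Investing Procedure}, the level $\alpha_j$, the cost
$\varphi_j\geq0$ and the reward $\psi_j$ are functions of $R_1,\ldots,R_{j-1}$
which satisfy
\begin{equation}
0\leq\psi_j\leq
\min\Big(\frac{\varphi_j}{\rho_j}+\alpha,\ \frac{\varphi_j}{\alpha_j}+\alpha-1\Big)
\label{equ_constraint}
\end{equation}
and keep the potential
\[
W(m)=\alpha\eta-\sum_{j\leq m}(\varphi_j-R_j\psi_j)
\]
non-negative for all $m$.
\end{definition}

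The condition $\varphi_j\geq0$ is no added restriction, since for $\alpha_j>0$
constraint~\eqref{equ_constraint} forces $\varphi_j\geq(1-\alpha)\alpha_j$. A
fraction in~\eqref{equ_constraint} with denominator zero is read as $+\infty$.

\begin{theorem}[{\cite[Theorem 3.3]{ar}}]
\label{thm_main}
Under Assumption~\ref{ass_main}, every Generalized Alpha Investing Procedure
satisfies~\eqref{equ_goal} for all $\theta$ and $m$.
\end{theorem}

\begin{proof}
Consider only the finitely many outcomes $(R_1,\ldots,R_m)$ of positive
probability, so that $p_j>0$ whenever $R_j=1$. For a rejected hypothesis,
\eqref{equ_constraint} bounds $V_j-\alpha+\psi_j$ by $\varphi_j/\alpha_j$ if it
is true and by $\varphi_j/\rho_j$ if it is false. By Assumption~\ref{ass_main}
the denominator is at least $p_j$, so
\begin{equation}
V_j-\alpha\leq\frac{\varphi_j}{p_j}-\psi_j\qquad\text{whenever }R_j=1 .
\label{equ_key}
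\end{equation}
Sum this over the rejections. Given $R_1,\ldots,R_{j-1}$, the term
$\varphi_j/p_j$ is fixed and enters the sum with probability $p_j$, so its mean
contribution is $\varphi_j$ (or $0$, if $p_j=0$). Hence
\[
E_\theta\big(V(m)-\alpha R(m)\big)
\leq E_\theta\sum_{j\leq m:\,R_j=1}\Big(\frac{\varphi_j}{p_j}-\psi_j\Big)
\leq E_\theta\sum_{j\leq m}(\varphi_j-R_j\psi_j)
\leq\alpha\eta ,
\]
where the last step is $W(m)\geq0$.
\end{proof}

The proof also covers optional stopping, considered for Alpha Investing
in~\cite{fs}. If $\tau\leq\infty$ is a stopping time for the rejections, then
$R_1,\ldots,R_{j-1}$ determine whether $j\leq\tau$, so we may restrict the sums
to $j\leq\min(\tau,m)$. Monotone convergence then gives
$E_\theta V(\tau)\leq\alpha(E_\theta R(\tau)+\eta)$.

\subsection{Relation to Earlier Proofs, and Tightness}

The proof in~\cite{ar} is itself elementary, and ours shares its arithmetic:
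multiplied by $p_j$, inequality~\eqref{equ_key} says that the process used there
has non-negative drift. The saving comes from the order of the steps.
In~\cite{ar} and~\cite{ck}, expectations are estimated separately for true and
false nulls. We replace $\alpha_j$ and $\rho_j$ by $p_j$ first, which erases that
distinction before any expectation is taken. The one expectation that remains
needs no assumption on the tests. The auxiliary process, the sub-martingale lemma
and its two chains of estimates all disappear.

Weighting a rejection by the reciprocal of its nominal level is familiar for
true nulls; see \cite[equation~(6)]{rywj}. Using the actual probability $p_j$
makes the same device work for false nulls, and so $\rho_j<1$ takes no extra
effort. Bounding the sum of the levels, as in \cite[Theorem~2(a)]{rywj}, cannot
reach this case. In the example of Subsection~\ref{subsec_example}, with
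$\alpha=0.05$, one rejection can earn a reward of $4.05$. This pays for levels
summing to more than $4$ without any further rejection.

The next proposition, which is not needed for Theorem~\ref{thm_main}, shows
that~\eqref{equ_key} cannot be weakened.

\begin{proposition}
\label{prop_tight}
Let the first test have $p_1>0$, a cost $0\leq\varphi_1\leq\alpha\eta$ and any
reward $\psi_1\geq0$. It can be followed by tests $2,\ldots,m$ obeying
Assumption~\ref{ass_main} and Definition~\ref{def_gai}, in such a way that
\eqref{equ_goal} holds if and only if \eqref{equ_key} holds for $j=1$.
\end{proposition}

\begin{proof}
Choose an integer $n\geq(\alpha\eta+\psi_1)/(1-\alpha)$ and let $m=n+1$. Test $n$
true nulls using fresh independent uniform p-values, with $\varphi_j=W(1)/n$,
$\alpha_j=\varphi_j/(1-\alpha)\leq1$ and $\psi_j=0$. These choices
satisfy~\eqref{equ_constraint} and end with $W(m)=0$. They contribute
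$E_\theta W(1)=\alpha\eta-\varphi_1+p_1\psi_1$ to the left side
of~\eqref{equ_goal}. The first test contributes $p_1(v-\alpha)$, where $v$ is the
value of $V_1$ upon rejection. The total is
$\alpha\eta+p_1(v-\alpha+\psi_1-\varphi_1/p_1)$.
\end{proof}

\subsection{Optimizing the Expected Reward}

We now fix one test and its cost $\varphi>0$, and drop the index $j$. Let
$\gamma_\theta(a)$ be its probability of rejection at level $a\in(0,1]$, and let
$\rho(a)=\sup_{\theta\notin H}\gamma_\theta(a)$.

\begin{definition}[\cite{ar}]
A level $a$ and reward $\psi$ are \emph{expected reward optimal} (ERO) if, for
every $\theta$, they maximize $\gamma_\theta(a)\psi$ subject
to~\eqref{equ_constraint}. \emph{ERO Alpha Investing} uses a level $a^*$ and
reward $\psi^*$ with
\begin{equation}
\psi^*=\frac{\varphi}{\rho(a^*)}+\alpha=\frac{\varphi}{a^*}+\alpha-1 .
\label{equ_knee}
\end{equation}
\end{definition}

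\begin{assumption}
\label{ass_regular}
The test is non-trivial, meaning that $\rho(a_0)>a_0$ for some $a_0$. For every
$\theta$: (i)~$\gamma_\theta(a)$ is non-decreasing, (ii)~$\gamma_\theta(a)/a$ is
non-increasing, and (iii)~$\gamma_\theta(a)/\rho(a)$ is non-decreasing.
\end{assumption}

Conditions (i)--(iii) are part of Assumption~7.3 of~\cite{ar}, whose other
conditions we do not need. Non-triviality is used in the proof of Lemma~7.4
there, and without it~\eqref{equ_knee} has no solution. The following is thus
Theorem~7.2 of~\cite{ar}, with uniqueness added. The first paragraph of the proof
replaces their case analysis of the limit of $\rho$ at zero. The second is their
monotonicity argument.

\begin{theorem}
\label{thm_ero}
Under Assumption~\ref{ass_regular}, equation~\eqref{equ_knee} has exactly one
solution with $0<a^*<1$, and this solution is ERO.
\end{theorem}

\begin{proof}
Properties (i) and (ii) pass to the supremum $\rho$. Thus
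$\rho(a)\leq\rho(a')\leq(a'/a)\rho(a)$ for $a\leq a'$, so $\rho$ is continuous,
and it is positive because $\rho(a_0)>0$. The equation for $a^*$ can be written
as
\[
g(a^*)=1,\qquad\text{where}\quad g(a)=\frac{a}{\varphi}+\frac{a}{\rho(a)} .
\]
The function $g$ is continuous and strictly increasing, with
$g(0+)\leq a_0/\rho(a_0)<1<g(1)$. This gives existence and uniqueness.

Any pair $(a,\psi)$ allowed by~\eqref{equ_constraint} satisfies
\[
\gamma_\theta(a)\psi\leq
\min\Big(\varphi\frac{\gamma_\theta(a)}{\rho(a)}+\alpha\gamma_\theta(a),\
\varphi\frac{\gamma_\theta(a)}{a}-(1-\alpha)\gamma_\theta(a)\Big).
\]
The first entry is non-decreasing in $a$, the second is non-increasing, and both
equal $\gamma_\theta(a^*)\psi^*$ at $a^*$. Their minimum therefore never exceeds
this value.
\end{proof}

Theorem~3.10 in the arXiv version of~\cite{ar} asserts the same optimality for
all uniformly most powerful (UMP) tests of a simple null with one parameter and
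continuous distribution functions. In that generality it is false, as
Subsection~\ref{subsec_example} shows. The Neyman--Pearson lemma compares each
alternative with the null, whereas~(iii) compares alternatives with one another.
The following version covers the Neyman--Pearson tests and the one-sided z-tests,
with bounded or unbounded alternative, to which the result is applied
in~\cite{ar,cook}.

\begin{corollary}
\label{cor_ump}
Suppose the null $\theta=\theta_0$ is simple, the test is non-trivial, and at
each level $a$ it has size $a$ and is UMP among all (possibly randomized) tests.
Then ERO Alpha Investing is ERO in each of the following cases.
\begin{enumerate}
\item[(a)] The alternative is simple.
\item[(b)] The best power is $1$ at every level.
\item[(c)] The parameter space lies in $[\theta_0,\infty)$, and the test rejects
when $T>t_a$, where the real statistic $T$ has densities $f_\theta$ with monotone
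likelihood ratio:
\begin{equation}
f_\theta(t)f_{\theta'}(s)\leq f_\theta(s)f_{\theta'}(t)
\qquad\text{for } s\leq t,\ \theta\leq\theta' .
\label{equ_mlr}
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm_ero} with Lemma~\ref{lem_ump} of the appendix.
\end{proof}

\section{Conclusions}

The two parts of the reward constraint have a single meaning: at a rejection,
the quantity $\psi_j+V_j-\alpha$ is at most the cost of the test divided by the
probability of that rejection. Control of $mFDR_\eta$ follows by summing over the
rejections, and Proposition~\ref{prop_tight} shows that this inequality has no
slack. Optimality of the point where the two parts meet is a separate matter. It
depends on how the power functions of different alternatives compare, and it
holds under a monotone likelihood ratio but not for every UMP test.

\section{Appendix}

\subsection{Technical Results and Proofs}

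The lemma below combines standard facts on power functions~\cite{lr} and on the
likelihood ratio order~\cite{ss}. We include their proofs.

\begin{lemma}
\label{lem_ump}
The tests of Corollary~\ref{cor_ump} satisfy Assumption~\ref{ass_regular}.
\end{lemma}

\begin{proof}
Let $\theta$ be an alternative and $a<a'$. A test of level $a$ also has level
$a'$, which gives~(i). Keeping a rejection of the level $a'$ test with
probability $a/a'$ produces a test of level $a$. Hence
$(a/a')\gamma_\theta(a')\leq\gamma_\theta(a)$, which is~(ii). Taking $a'=1$, where
the test that always rejects is available, shows that
$\rho(a)\geq\gamma_\theta(a)\geq a>0$. Also $\rho(a)/a$ is non-increasing, so
$\gamma_{\theta_0}(a)=a$ satisfies (i)--(iii).

It remains to check~(iii) for an alternative $\theta$. The ratio
$\gamma_\theta/\rho$ equals $1$ in case~(a) and $\gamma_\theta$ in case~(b). In
case~(c), put $S_\theta(x)=P_\theta(T>x)$. Integrating~\eqref{equ_mlr} over
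$x<s\leq y<t$ and adding $S_\theta(y)S_{\theta'}(y)$ to both sides gives
\[
S_\theta(y)S_{\theta'}(x)\leq S_\theta(x)S_{\theta'}(y)
\qquad\text{for }-\infty\leq x\leq y,\ \theta\leq\theta' .
\]
The choice $x=-\infty$, $y=t_a$ shows that $\gamma_\theta\leq\gamma_{\theta'}$.
The choice $x=t_{a'}$, $y=t_a$ shows that $\gamma_\theta/\gamma_{\theta'}$ is
non-decreasing. Therefore
$\gamma_\theta/\rho=\inf_{\theta'\geq\theta}\gamma_\theta/\gamma_{\theta'}$ is
non-decreasing as well.
\end{proof}

\subsection{A UMP Test for Which Optimality Fails}
\label{subsec_example}

We test $\theta=0$ from one observation $X\in[0,1]$ with the continuous
distribution function
\[
F_\theta(x)=\min\big(2x,\ \theta+(1-\theta)x\big),\qquad 0\leq\theta\leq1 .
\]
Under the null $X$ is uniform, and each $F_\theta$ has a non-increasing density.
By the Neyman--Pearson lemma~\cite{lr}, a test of size $a$ is most powerful if it
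rejects where the likelihood ratio is above some constant and accepts where it is
below that constant. Rejecting when $X\leq a$ is therefore UMP, with
$\gamma_\theta(a)=F_\theta(a)$ and $\rho(a)=\min(2a,1)$.

Take $\alpha=0.05$, $\eta=0.95$ and $\varphi=0.04<\alpha\eta$. The only solution
of~\eqref{equ_knee} is $a^*=0.02$, $\psi^*=1.05$. At $\theta=0.01$ its expected
reward is $0.0298\cdot1.05=0.03129$. At level $a=0.005$,
constraint~\eqref{equ_constraint} allows $\psi=\min(4.05,\,7.05)=4.05$, and the
expected reward at the same $\theta$ is $0.01\cdot4.05=0.0405$. Thus ERO Alpha
Investing is not ERO for this test.

\end{document}
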